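\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\DA}{\mathrm{DA}}
\newcommand{\up}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title[Exact Stability under Overlapping Reservations]{Exact Stability under Overlapping Reservations in Large Random Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the \textit{one-to-all policy}, an applicant counts toward every minimum guarantee for which she is eligible. When the protected groups cross, as women and persons with disabilities do, a stable matching may not exist. We show that this failure disappears in large markets. We fix the institutions and the groups, draw $n$ applicants independently from a distribution satisfying density and support conditions, and require that the guarantees can be met with order $n$ positions to spare. With probability tending to one, uniformly in the capacities and quotas, there is a matching that is exactly stable in the sense of merit domination. No quota is adjusted and no blocking group remains. A randomized strategy-proof mechanism that does not know the distribution finds such a matching with probability tending to one. For generic quotas and an approximately known distribution, deferred acceptance with fixed quotas for intersections of groups fails with exponentially small probability. Existence can fail with probability bounded away from zero if the support condition is dropped, or if institutions must exactly maximize total score.
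\end{abstract}

\maketitle

\section{Introduction}

India fills public jobs and university seats under two layers of affirmative action. \textbf{Vertical} reservations set positions aside for disadvantaged castes, tribes, and classes. \textbf{Horizontal} reservations are minimum guarantees, applied inside each vertical category, for groups such as women and persons with disabilities. An applicant may belong to several of these groups. The \textbf{one-to-one} policy counts her toward a single guarantee, and the \textbf{one-to-all} policy counts her toward each of them.

\cite{AT} solve the one-to-all problem when the groups are \textbf{hierarchical}, meaning that any two are nested or disjoint. Each pool of applicants then has a best feasible selection, and deferred acceptance (DA) is stable and strategy-proof. They also show that two crossing groups can leave a market with no stable matching, however the institutions choose among merit-undominated selections. Gender and disability cross, so this negative result concerns the most familiar pair of horizontal reservations. It suggests that a clearinghouse must give up either one-to-all counting or stability.

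We show that a large clearinghouse can, with high probability, keep both, and can be strategy-proof as well. The groups may be nested, disjoint, or crossing. The numbers of institutions and groups are fixed, and $n$ applicants are drawn independently. We impose two conditions. The first is a regularity and support condition on the distribution (Assumption~\ref{ass:support}). Its main content is that, at every score and for every admissible combination of groups, some applicants apply to just one institution. The second is that each institution can meet its guarantees with order $n$ positions to spare (Definition~\ref{def:room}). Institutions may use a common examination or different ones. They may be undersubscribed, and some groups may be too scarce to fill their quotas.

Under these conditions, Theorem~\ref{thm:exist} shows that a stable matching exists except with probability of order at most $n^{-1/2}$, up to logarithmic factors, uniformly in the capacities and quotas. The matching is \textbf{exactly} stable. Each institution complies with its original guarantees, and no compliant selection from the applicants who want the institution merit-dominates the selection it admits. Earlier large-market results that allow widespread complementarities give only approximate stability. Theorem~\ref{thm:sp} gives a randomized mechanism that is strategy-proof in every market, uses no knowledge of the distribution, and is exactly stable with probability tending to one. Theorem~\ref{thm:fixed} shows that, for generic quotas, a designer with a good forecast needs only ordinary DA. She announces in advance how many positions go to each intersection of groups, and the outcome is stable except with exponentially small probability.

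The reason can be seen with two binding guarantees. Admitting one more woman with a disability lets an institution release a woman without a disability and a man with one, and admit a man without one. This exchange is the complementarity behind nonexistence. Now suppose that each binding guarantee lowers the cutoffs of its beneficiaries. The two entrants then have the lowest and the highest scores of the four, so neither the exchange nor its reverse is a merit improvement. The institution can therefore freeze the number of positions in each intersection without becoming open to challenge. Once these numbers are frozen, applicants are substitutes and DA clears the market exactly.

This argument needs market-clearing cutoffs that are well separated, and guarantees that are either clearly binding or clearly not. These can fail at natural quotas, such as a quota equal to the share that merit alone would deliver. Most of the proof is devoted to showing that, at every quota vector, sampling noise moves the market away from such borderline cases.

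Proposition~\ref{prop:score} adds that each institution's total score can be brought within any fixed multiple of $n$ of its maximum. Proposition~\ref{prop:limits} shows that size alone does not explain our results. Without the support condition, a large replica of the example of \cite{AT} has no stable matching about half of the time. With it, nonexistence still has probability bounded away from zero if total score must be maximized exactly.

Section~2 describes a single institution, and Section~3 the centralized market. Section~4 states the main results. Section~5 extends them to total scores, and Section~6 examines their limits. Section~7 discusses related work, and Section~8 concludes. The appendices contain the proofs.

\section{A Single Institution}

Let $I$ be a set of $n$ applicants. Institution $s$ has $q_s$ positions and gives each applicant $i$ a merit score $e_{is}\in(0,1)$. No two applicants have the same score at $s$.

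\subsection{Horizontal Reservations}

Let $H$ be a finite set of horizontal types, partially ordered by containment. For example, disability contains blindness. A set $T\subseteq H$ is \emph{closed} if, along with each of its types, it includes all types that contain it. We write $\up h$ for the smallest closed set that includes $h$.

Applicant $i$ has a \emph{type set} $\rho(i)$, which belongs to a given family $\T$ of closed sets. Every type occurs in some member of $\T$, and every closed subset of a member of $\T$ is in $\T$. In particular, $\T$ includes $\emptyset$ and each $\up h$. Two types may thus be nested, mutually exclusive, or crossing. For $A\subseteq I$, let $A_h=\{i\in A: h\in\rho(i)\}$.

Institution $s$ guarantees $\kappa_{sh}$ positions to type $h$. As in \cite{AT}, its feasible selections from a pool $A$ under the one-to-all policy are
\[
\F_s(A)=\bigl\{B\subseteq A:\ |B|=\min\{q_s,|A|\},\ \ |B_h|\ge\min\{\kappa_{sh},|A_h|\}\ \text{ for all }h\bigr\}.
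\]

\subsection{Comparison Based on Merit}

Let $B\ne B'$ have the same size. Following \cite{Gale}, we say that $B$ \textbf{merit-dominates} $B'$ at $s$ if, for every $k$, the $k$th highest score in $B$ is at least the $k$th highest score in $B'$. Equivalently, $B$ has at least as many members as $B'$ above every score threshold.

\section{Centralized Matching Market}

Let $S$ be a finite set of institutions. Applicant $i$ has a strict preference $P_i$ over $S\cup\{\emptyset\}$, with weak version $R_i$. Scores and types are verifiable, while preferences are private. We put $\kappa_{s0}=q_s$ and collect all capacities and quotas in one vector
\[
\kappa\in\{0,1,\dots,n\}^N,\qquad N=|S|\,(1+|H|).
\]

\subsection{Properties of Matchings}

A matching $\mu$ assigns each applicant $i$ an element $\mu(i)$ of $S\cup\{\emptyset\}$, so that the set $\mu(s)$ assigned to $s$ has at most $q_s$ members. It is \emph{individually rational} if $\mu(i)\,R_i\,\emptyset$ for all $i$. The applicants who demand $s$ are $D_s(\mu)=\{i: s\,R_i\,\mu(i)\}$.

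\begin{definition}\label{def:stable}
A matching $\mu$ is \textbf{stable} if it is individually rational and, for every $s$,
\begin{enumerate}
\item $\mu(s)\in\F_s(D_s(\mu))$, and
\item no member of $\F_s(D_s(\mu))$ merit-dominates $\mu(s)$.
\end{enumerate}
\end{definition}

A stable matching honors the guarantees and wastes no position. No applicant who prefers $s$ can replace a lower-scoring one without breaking a guarantee, so justified envy is eliminated in the sense of \cite{AT}. When no type is scarce, Definition~\ref{def:stable} is the group stability of \cite{Huang}.

If $\mu$ is stable and $\mu(s)\subseteq A\subseteq D_s(\mu)$, then $\F_s(A)$ consists of the members of $\F_s(D_s(\mu))$ contained in $A$. Hence $\mu(s)$ is a merit-undominated choice from every such $A$. It follows that $\mu$ is stable in the usual sense for some merit-undominated choice rules that satisfy horizontal reservations. This is the property that fails in Proposition~5 of \cite{AT}.

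Vertical reservations without transfers are covered by letting $S$ be the set of institution--category pairs, with a pair unacceptable to those who are ineligible for it.\footnote{Suppose an institution processes its categories in sequence and is offered its contracts in $\mu$ together with contracts that their holders prefer. By induction along the sequence, each category $s$ faces a pool between $\mu(s)$ and $D_s(\mu)$ and keeps $\mu(s)$. So $\mu$ is also stable for the aggregate choice rules.}

\subsection{Mechanisms and Their Properties}

A mechanism maps reported preferences to matchings, given scores, types, and $\kappa$. It is \textbf{strategy-proof} if no applicant ever gains by misreporting. We call a randomized mechanism strategy-proof if this holds for every realization of its randomization.

\subsection{Large Markets}

We fix $S$, $H$, and $\T$. The type set, preference, and scores of each applicant are drawn from a distribution $\pi$, independently across applicants. An applicant is \emph{loyal} to $s$ if $s$ is her only acceptable institution.

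\begin{assumption}\label{ass:support}
There are constants $c_0,C_0>0$ such that:
\begin{enumerate}
\item[(a)] The score at each institution has a density bounded by $C_0$, and with probability at least $c_0$ an applicant finds no institution acceptable.
\item[(b)] For all $s\in S$, $T\in\T$, and $0\le a<b\le1$, an applicant is loyal to $s$, has type set $T$, and has a score at $s$ in $(a,b)$ with probability at least $c_0(b-a)$.
\end{enumerate}
\end{assumption}

Scores, types, and preferences may otherwise be correlated in any way. Any distribution with bounded score densities satisfies the assumption after an arbitrarily small mass of applicants is added.

Crossing guarantees can be incompatible with capacity. The next condition rules this out with a margin.

\begin{definition}\label{def:room}
A market has \textbf{room} $\gamma>0$ if, for every $s$, every pool $A$ that includes all applicants whose first choice is $s$ has a subset $B$ with $|B|\le q_s-\gamma n$ and $|B_h|\ge\min\{\kappa_{sh},|A_h|\}$ for all $h$.
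\end{definition}

Every market has room $\gamma$ if, at each $s$, the quotas of any pairwise non-nested types sum to at most $q_s-\gamma n$.\footnote{Take an inclusion-minimal $B$ that meets the guarantees. Each of its members has a type $h$ with $|B_h|\le\kappa_{sh}$. The maximal such types are pairwise non-nested and cover $B$.} This is a strict form of the feasibility assumption of \cite{AT}. Quotas that sum to more than capacity are also allowed, for instance when $q_s-\gamma n$ first-choice applicants can meet all of them.

\section{Stability and Strategy-Proofness in Large Markets}

\subsection{Deferred Acceptance with a Plan}

A \textbf{plan} $\theta$ specifies, for each institution $s$, two sets of types $J_s$ and $Z_s$, and a division of the $q_s$ positions among the \emph{cells} $K\in\{T\cap J_s:T\in\T\}$. We write $y_{sK}$ for the number of positions in cell $K$. At $s$, applicant $i$ competes only in the cell $\rho(i)\cap J_s$. Within a cell, applicants with a type in $Z_s$ come first, and scores decide otherwise. In our constructions, $J_s$ consists of the binding guarantees and $Z_s$ of the scarce types.

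Let $\DA^\theta$ be the applicant-proposing algorithm of \cite{GS}, with each cell acting as a separate college. For fixed $\theta$ it is strategy-proof \citep{DF,Roth}. A plan is a two-level hierarchical system whose cells do not release unfilled positions. Stability, however, always refers to Definition~\ref{def:stable} and the original guarantees.

\begin{theorem}\label{thm:exist}
Suppose Assumption~\ref{ass:support} holds, and let $\gamma>0$. There is a constant $C$ such that, for every $n\ge2$ and every $\kappa$,
\[
\Pr\bigl[\text{the market has room $\gamma$ and no plan makes $\DA^\theta$ stable}\bigr]\le \frac{C(\log n)^{2N}}{\sqrt n}.
\]
In particular, the same bound applies to the probability that the market has room $\gamma$ and no stable matching.
\end{theorem}

\subsection{A Mechanism That Needs No Forecast}

The plan in Theorem~\ref{thm:exist} depends on preferences. We select it so that a single report rarely matters. Given the reports $P$, let $d_\theta(P)$ be the least number of applicants whose preferences must be changed to reach a market in which $\DA^\theta$ is unstable. Put $d_\theta(P)=n+1$ if there is no such market.

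\medskip\noindent\textbf{Robust plan mechanism.}

\noindent\textbf{Step 1.} For each plan $\theta$, independently draw an exponential random variable $\chi_\theta$ with mean $n^{1/4}$.

\noindent\textbf{Step 2.} Select the plan $\theta$ that maximizes $d_\theta(P)+\chi_\theta$, breaking ties in a fixed order.

\noindent\textbf{Step 3.} Call an applicant \emph{pivotal} if another report of hers would change the selected plan. Pivotal applicants are unassigned. All others receive their assignment under $\DA^\theta$.

\begin{theorem}\label{thm:sp}
In every market, the robust plan mechanism is individually rational and strategy-proof. If Assumption~\ref{ass:support} holds and $\gamma>0$, there is a constant $C$ such that, for every $n\ge2$ and every $\kappa$,
\[
\Pr\bigl[\text{the market has room $\gamma$ and the outcome is not stable}\bigr]\le \frac{C(\log n)^{2N}}{n^{1/4}}.
\]
\end{theorem}

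When the outcome is not stable, it may miss guarantees and leave many applicants unassigned. We also make no claim that the mechanism is fast to compute. The next result is closer to practice.

\subsection{A Plan Fixed in Advance}

\begin{theorem}\label{thm:fixed}
Suppose Assumption~\ref{ass:support} holds, and let $\gamma>0$. There is a closed set $\mathcal E\subset\mathbb R^N$ of Lebesgue measure zero with the following property. For each $\zeta>0$ there are $c,C>0$ such that, whenever $\kappa/n$ is at distance at least $\zeta$ from $\mathcal E$, some plan $\theta$ chosen before the applicants are drawn satisfies
\[
\Pr\bigl[\text{the market has room $\gamma$ and $\DA^\theta$ is not stable}\bigr]\le Ce^{-cn}.
\]
The bound holds for the same plan if applicants are drawn from any distribution with atomless scores that is within total variation distance $c$ of $\pi$.
\end{theorem}

The required accuracy of the forecast does not grow with $n$, although stability is exact.

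\section{Extension: Total Scores}

Merit domination is a partial order, and undominated selections can differ in total score. Exact stability is compatible with nearly maximal totals.

\begin{proposition}\label{prop:score}
Fix $\eps_0>0$. Theorems~\ref{thm:exist}--\ref{thm:fixed} remain true if Definition~\ref{def:stable} also requires that, at every $s$, the total score of $\mu(s)$ be within $\eps_0n$ of the maximum over $\F_s(D_s(\mu))$. The constants, the set $\mathcal E$, and the distances $d_\theta$ then depend on $\eps_0$.
\end{proposition}

\section{Limits of the Large-Market Results}

Call an individually rational matching \textbf{score-stable} if each $\mu(s)$ belongs to $\F_s(D_s(\mu))$ and has the highest total score in that family.

\begin{proposition}\label{prop:limits}
Each of the following occurs along a sequence of random markets with two institutions, two crossing types, a fixed distribution, and a fixed room $\gamma>0$.
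\begin{enumerate}
\item[(i)] Assumption~\ref{ass:support}(a) holds, and no stable matching exists with probability at least $1/2-o(1)$.
\item[(ii)] Assumption~\ref{ass:support} holds, and the probability that no score-stable matching exists is bounded away from zero.
\end{enumerate}
\end{proposition}

Part (i) shows that Assumption~\ref{ass:support}(b) cannot simply be dropped. Loyal applicants end rejection chains, and without them a parity obstruction can survive at every market size. Part (ii) shows that Proposition~\ref{prop:score} fails for $\eps_0=0$. The freedom to choose among merit-undominated selections, which does not help in the small example of \cite{AT}, is what makes exact stability possible in large markets.

\section{Relation to the Literature}

Our starting point is \cite{AT}, from which we take the feasible sets, the use of merit domination, and the example replicated in Proposition~\ref{prop:limits}(i). \cite{SY22} analyze the one-to-one policy. For a single institution with two types under the one-to-all policy, \cite{SY20} identify the complementarity described in the introduction and characterize a family of paired-admissions rules. \cite{GKNR} run a market with intersecting populations and prove that DA is stable and strategy-proof under laminarity conditions. With hard bounds on non-laminar classes, deciding whether a stable matching exists is intractable in the worst case \citep{Huang,CGH}.

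There are three established responses to complementarities. The first adjusts the constraints: \cite{NV18,NV19} obtain stable matchings after small changes to capacities or proportionality bounds. Their results need no distributional assumption, whereas ours leave the constraints unchanged and include strategy-proofness. The second relaxes stability: \cite{AH} and \cite{CKK} prove existence with a continuum of agents, for far more general preferences than ours, and obtain approximate stability in large finite markets. The third makes complementarities rare: \cite{KPR} and \cite{ABH} find exactly stable matchings with high probability in markets with many small hospitals and a vanishing fraction of couples. Here a constant fraction of applicants may hold several types. To our knowledge, exact stability with unchanged crossing guarantees has not previously been established for large finite markets.

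Several tools are borrowed. Cutoffs and the regime with few large institutions come from \cite{AL}, and DA with type-specific quotas from \cite{AS}. The robust plan mechanism combines the consensus idea of \cite{GH}, noisy maximization in the spirit of \cite{MT}, and the distance to failure used by \cite{DL}.

\section{Conclusion}

A hierarchical structure guarantees stability under one-to-all counting in every market. We have shown that, under a support condition and with positions to spare, large random markets do not need it. Crossing guarantees can be translated into quotas for intersections of groups, after which DA is exactly stable with high probability, and the translation can be made strategy-proof. Our results keep the number of institutions fixed, and our constants are not explicit. Markets with many small institutions, and transfers between vertical categories, remain open.

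\section*{APPENDIX A}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
The institutions are $s$ and $s'$, the types are $1$ and $2$, and $s'$ has no guarantees. In both parts the two quotas at $s$ sum to less than $q_s$ by a fixed multiple of $n$, which gives room.

\medskip\noindent(i) Groups $d,a,b,c$ have type sets $\emptyset,\{1,2\},\{1\},\{2\}$ and probabilities $0.1$, $0.1$, $0.3$, $0.3$. Scores are common to both institutions and, for these groups, are uniform on the top, second, third, and bottom quarter of $(0,1)$. Group $d$ ranks $s$ and then $s'$, group $a$ ranks $s'$ and then $s$, and groups $b,c$ are loyal to $s$. The remaining applicants have uniform scores and find nothing acceptable. Let $n$ be a multiple of $100$, $q_s=0.42n$, $\kappa_{s1}=\kappa_{s2}=0.2n$, and $q_{s'}=0.1n$. With probability tending to one, the group sizes $n_d,n_a,n_b,n_c$ are within $0.001n$ of their means.

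In a stable matching, let $k$ be the number of $a$'s not at $s'$, and $l$ the number of $d$'s not at $s$. The pool at $s$ consists of these $k$ applicants and groups $b,c,d$. A feasible selection has at least $0.2n-k$ members of $c$. Its number of $d$'s exceeds its number of $a$'s by at most $0.02n$. Consider the selection with all $k$ of the $a$'s, the best $\min\{n_d,k+0.02n\}$ of the $d$'s, the best $0.2n-k$ of the $c$'s, and the best $b$'s in the remaining positions. It is feasible and has the largest possible number of members above every threshold, so it equals $\mu(s)$. Since $s'$ admits by score,
\[
l=(n_d-k-0.02n)^+,\qquad k=\min\{n_a,(n_a+l-0.1n)^+\}.
\]
The bounds on group sizes rule out $l=0$, $k=0$, and $k=n_a$. Hence $2k=n_a+n_d-0.12n$. This is impossible when the binomial variable $n_a+n_d$ is odd, which has probability tending to $1/2$.

\medskip\noindent(ii) Let $n=11m$, with $m$ a multiple of $10$. An applicant has first choice $s$ and no type with probability $3/11$. Each of the other seven combinations of first choice and type set has probability $1/11$, as does finding nothing acceptable. Applicants with first choice $s$ and no type, and those with first choice $s'$ and both types, are \emph{movers} with probability $1/10$. Movers rank the other institution second. Everyone else with an acceptable institution is loyal. Scores are independent, uniform on $(0,1)$ at the first choice and on $(0.9,1)$ elsewhere. Assumption~\ref{ass:support} holds. Let $q_s=4m$, $\kappa_{s1}=\kappa_{s2}=1.9m$, and $q_{s'}=2m$. The estimates in the next two paragraphs hold with probability tending to one.

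In a score-stable matching, let $k\le0.11m$ be the number of movers rejected by their first choice $s'$. Let $n_{12}$ be the number of two-type applicants with first choice $s$. Consider the selection at $s$ with all $n_{12}+k$ two-type applicants in the pool, the best $1.9m-n_{12}-k$ of each single type, and the best $0.2m+n_{12}+k$ with no type. Its lowest scores among the single types are $p_1,p_2<0.25$, and among those with no type $p_0>0.55$. The adjusted score $e_{is}-p_0+\sum_{h\in\rho(i)}(p_0-p_h)$ is nonnegative on the selection and negative on the rest of the pool. Both guarantees hold with equality and $p_0>p_h$, so the selection maximizes total score. Almost surely the maximizer is unique. Thus the number $l(k)$ of movers rejected by their first choice $s$ is the number of movers among its no-type applicants outside the best $0.2m+n_{12}+k$.

These movers are all admitted at $s'$, whose cutoff is below $0.6$. If $n'$ applicants rank $s'$ first, then $s'$ rejects the lowest $j(k)=n'-2m+l(k)$ of them. Let $L(j)$ be the number of movers among the lowest $j$. Score-stability requires $k=L(j(k))$. As $L(j(k))$ is nonincreasing in $k$, there is no solution if, for some $k$,
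\begin{equation}\label{eq:jump}
j(k+1)=j(k)-1,\qquad L(j(k)-1)=k,\qquad L(j(k))=k+1.
\end{equation}
These events are disjoint for different $k$.

Condition on the function $j$. Then $L$ is a random walk with Bernoulli$(1/40)$ steps. Let $k^*$ be the least $k$ with $k\ge j(k)/40$. With probability tending to one, $k^*<0.06m$, $j(k)$ is of order $n$, and every run of $\lfloor\sqrt n\rfloor$ consecutive no-type applicants with first choice $s$ includes at least $\sqrt n/20$ movers. The first equality in \eqref{eq:jump} then holds for at least $\sqrt n/20$ values of $k\in[k^*,k^*+\sqrt n]$. For each of them $|k-j(k)/40|\le2\sqrt n$, so by the de Moivre--Laplace theorem the other two equalities have probability at least a constant times $n^{-1/2}$. Summing over these $k$ proves the claim.
\end{proof}

\section*{APPENDIX B}

A plan $\theta$ is \emph{$r$-robust} if $\DA^\theta$ is stable in the given market and in every market obtained by changing the preferences of at most $r$ applicants. We first prove the following technical result, and then Theorems~\ref{thm:exist}--\ref{thm:fixed} and Proposition~\ref{prop:score}.

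\begin{proposition}\label{prop:robust}
Suppose Assumption~\ref{ass:support} holds, and let $\gamma>0$. There is a constant $C$ such that, for all $n\ge2$, $\kappa$, and $r\ge0$, the probability that the market has room $\gamma$ and no $r$-robust plan is at most
\[
C\,(r+\log n)\,(\log n)^{3(N-1)/2}\,n^{-1/2}.
\]
\end{proposition}

We construct a family of cutoff vectors and show that one of them nearly clears the market (Lemma~\ref{lem:clear}). Unless it is close to a degenerate part of the family, it yields a robust plan (Lemma~\ref{lem:round}). Finally, degenerate members are unlikely to clear the market (Lemma~\ref{lem:avoid}).

Fix $\eta\in(0,1/20)$ so small that
\begin{equation}\label{eq:eta}
\eta+18(2|H|+1)C_0\eta\le\gamma/2 .
\end{equation}
Below, $c$ and $C$ are positive constants that may change from line to line and depend only on $S,H,\T,\pi,\gamma,\eta$. Vectors carry the maximum norm. We treat the capacity index $0$ as a type held by everyone, and use the following fact.

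\begin{itemize}
\item[($*$)] For $J\subseteq H$, the incidence matrix between the indices $\{0\}\cup J$ and the sets $\emptyset$, $\up h$ ($h\in J$) is triangular with unit diagonal, once types are ordered compatibly with containment.
\end{itemize}

\subsection*{Cutoffs}

Given $p\in[0,1]^{S\times\T}$, let $\nu_p$ assign each applicant $i$ her favorite among $\emptyset$ and the institutions with $e_{is}\ge p_{s\rho(i)}$. Capacities are ignored. Let $x_{sT}(p)$ be the fraction of the $n$ applicants who have type set $T$ and are assigned to $s$. For $j\in\{0\}\cup H$, put $X_{sj}(p)=\sum_{T\ni j}x_{sT}(p)$.

A \emph{state} is a pair $z=(p,\sigma)$ with $\sigma\in\mathbb R^N$, and we put
\[
G(z)=X(p)-\sigma .
\]
When $G(z)=\kappa/n$, the vector $\sigma$ records the surplus over each capacity and quota. We write $\bar x$ and $\bar G$ for expectations under $\pi$.

A market is \emph{$\eps$-regular} if the following hold for all $s$, $T$, and $0\le a\le b\le1$. The fraction of applicants with a score at $s$ in $[a,b]$ is at most $2C_0(b-a)+\eps$. The fraction who are loyal to $s$, have type set $T$, and have a score at $s$ in $(a,b)$ is at least $c_0(b-a)/2-\eps$.

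Cut $[0,1]$ into equal intervals whose length is a large multiple of $(\log n)/n$. Chernoff's bound and a union bound show that the market is $(C\log n/n)$-regular with probability at least $1-C/n$.

\begin{lemma}\label{lem:compare}
In an $\eps$-regular market:
\begin{enumerate}
\item[(a)] $|x(p)-x(p')|\le C(|p-p'|+\eps)$.
\item[(b)] If $p'\le p$ on $U\subseteq S\times\T$ and $p'\ge p$ outside $U$, then for every $(s,T)\in U$,
\[
\sum_{u\in U}\bigl(x_u(p')-x_u(p)\bigr)\ \ge\ \tfrac{c_0}{2}\,(p_{sT}-p'_{sT})-\eps .
\]
\end{enumerate}
Both statements hold for $\bar x$ with $\eps=0$.
\end{lemma}

\begin{proof}
An assignment changes only if one of the applicant's scores lies between her two cutoffs, which gives (a). For (b), an applicant assigned within $U$ at $p$ keeps that option at $p'$ and gains no option outside $U$. She therefore stays within $U$. In addition, the applicants loyal to $s$ with type set $T$ and score in $(p'_{sT},p_{sT})$ become assigned within $U$.
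\end{proof}

\subsection*{A family of states}

Fix a continuous, strictly increasing $\varphi:[0,\infty)\to[0,1-3\eta)$ with $\varphi(0)=0$ and with $\varphi(t)=\log t$ when $\eta\le\log t\le1-4\eta$. Let $Q$ be the box of vectors $u\in\mathbb R^N$ with $u_{s0}\in[-2,e^{1/\eta}]$ and $u_{sh}\in[-2,3]$. For $u\in Q$, let $\alpha_s=\max\{u_{s0},0\}$, and let $\beta_{sh}$ be the point of $[0,1]$ nearest to $u_{sh}$. Define the state $\Phi(u)=(p,\sigma)$ by
\[
p_{sT}=\varphi\Bigl(\alpha_s\prod_{h\in T}\beta_{sh}\Bigr),\qquad \sigma_{s0}=u_{s0}-\alpha_s,\qquad \sigma_{sh}=u_{sh}-\beta_{sh},
\]
where the product is over horizontal types. Put $M=\Phi(Q)$.

We call the linear functions $p_{sT}$, $p_{sT}-p_{sT'}$, and $\sigma_{sj}$ the \emph{forms}. The \emph{pattern} of a state is the list of their signs in $\{-,0,+\}$.

Every compact semialgebraic set is homeomorphic to a finite simplicial complex in such a way that each of finitely many given semialgebraic subsets is a union of images of open simplices \citep[Theorem 9.2.1]{BCR}. If $\varphi$ is omitted from the definition, $M$ is compact and semialgebraic. Applying $\varphi$ to the cutoffs is a homeomorphism that preserves patterns. So there are a finite complex $\Delta$ and a homeomorphism $\Gamma:\Delta\to M$ such that the pattern is constant on the image of each open simplex $F$. We call it the pattern of $F$. After subdividing, the image of every closed simplex has diameter less than $\eta$.

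We now perturb $\Gamma$ at random while keeping all patterns. Let $m_F$ be the image of the barycenter of $F$. Let $V_F$ be the common kernel of the forms that vanish at $m_F$. Choose $\eta_0\in(0,\eta)$ so that every form that is nonzero at some $m_F$ exceeds $4\eta_0$ in absolute value there. Draw $v_F$ uniformly from $\{v\in V_F:|v|\le\eta_0\}$, independently across $F$ and of the market, and put $w_F=m_F+v_F$. Then $w_F$ has the pattern of $F$, and its nonzero forms exceed $2\eta_0$ in absolute value.

Let $\Psi$ send the barycenter of each $F$ to $w_F$ and be affine on each simplex of the barycentric subdivision. Explicitly, a point $\xi$ of the open simplex $F$ is a convex combination of the barycenters of a \emph{flag} of faces $F_0\subset\dots\subset F_d=F$, with $\dim F_k=k$ and last weight $t_d>0$. Then
\begin{equation}\label{eq:flag}
\Psi(\xi)=\sum_{k=0}^d t_kw_{F_k}.
\end{equation}
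By continuity of $\Gamma$, each form is either zero on $F_k$ or has the sign it has on $F$. Consequently:
\begin{itemize}
\item $\Psi(\xi)$ has the pattern of $\Gamma(\xi)$ and lies within $2\eta$ of it;
\item its cutoffs lie in $[0,1-2\eta]$;
\item its nonzero forms are at least $2\eta_0t_d$ in absolute value.
\end{itemize}
Let $\Omega=\Psi(\Delta)$. The set $\Omega_0$ of \emph{degenerate} states is the image of the simplices of dimension less than $N$.

\subsection*{The structure of a pattern}

Fix a simplex $F$ and a state of $M$ with its pattern. The following notions depend only on the pattern. Put
\[
Z_s=\{h:p_{s\up h}=0\},\qquad J_s=\{h\in H\setminus Z_s:\sigma_{sh}=0\}.
\]
Call $s$ \emph{selective} if $p_{s\emptyset}>0$. Otherwise $\alpha_s=0$, all cutoffs of $s$ vanish, and $J_s=\emptyset$.

Let $s$ be selective, so that $\sigma_{s0}=0$. Then $p_{sT}>0$ if and only if $T\cap Z_s=\emptyset$, and we call such $T$ \emph{active}. For every $T\in\T$, the set $T\setminus Z_s$ is closed. It is therefore an active member of $\T$, with the same intersection with $J_s$ as $T$. A type outside $Z_s\cup J_s$ has $\beta_{sh}>0$ and $\sigma_{sh}\ne0$, so $\beta_{sh}=1$. Writing $\lambda_{sh}=-\log\beta_{sh}\ge0$, we obtain
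\begin{equation}\label{eq:additive}
\log\varphi^{-1}(p_{sT})=\log\alpha_s-\sum_{h\in T\cap J_s}\lambda_{sh}\qquad\text{for active }T.
\end{equation}

Let $W_s$ be the space of $(a,b)\in\mathbb R\times\mathbb R^{J_s}$ for which $f(T)=a+\sum_{h\in T\cap J_s}b_h$ takes equal values on active sets with equal cutoffs. By ($*$), the values of $f$ on active sets determine $(a,b)$. If $s$ is not selective, let $W_s=\{0\}$. Define
\[
\rk F=\sum_s\dim W_s+\#\{(s,j):\sigma_{sj}\ne0\}.
\]

\begin{lemma}\label{lem:rank}
We have $\dim F\le\rk F\le N$. If $\dim F=N$, then every state with the pattern of $F$ has $\sigma_{s0}<0$ at each non-selective $s$, and satisfies the following at each selective $s$.
\begin{enumerate}
\item[(a)] Two active sets have equal cutoffs if and only if they have the same intersection with $J_s$.
\item[(b)] There are $\lambda_{sh}\ge0$ such that, among active sets, a strictly lower cutoff means a strictly larger value of $\sum_{h\in T\cap J_s}\lambda_{sh}$.
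\item[(c)] $\sigma_{sh}\ne0$ for all $h\in H\setminus J_s$. A type set is inactive if and only if it has a type with $\sigma_{sh}<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:additive}, a state of $M$ with this pattern determines the vectors $(\log\alpha_s,-\lambda_s)\in W_s$ continuously. Together with the nonzero $\sigma_{sj}$, these vectors determine the state. So the open simplex $F$ injects continuously into $\mathbb R^{\rk F}$, and $\dim F\le\rk F$ by invariance of domain.

Each institution contributes at most $1+|H|$ to $\rk F$. For a selective one this is because $\dim W_s\le1+|J_s|$ and $\sigma_{sj}=0$ on $\{0\}\cup J_s$. If $\dim F=N$, all these bounds are attained. A non-selective $s$ then has $\sigma_{s0}\ne0$, hence $\sigma_{s0}<0$. A selective $s$ has $W_s=\mathbb R\times\mathbb R^{J_s}$, which with \eqref{eq:additive} gives (a) and (b). It also has $\sigma_{sh}\neq0$ outside $J_s$, so $\beta_{sh}=0$ exactly when $\sigma_{sh}<0$. This gives (c). All conclusions depend only on the pattern.
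\end{proof}

\subsection*{From approximate clearing to exact stability}

The next two lemmas hold for every realization of $\Psi$.

\begin{lemma}\label{lem:clear}
If the market has room $\gamma$ and is $\eps$-regular with $0<\eps\le c$, then some $z\in\Omega$ satisfies $|G(z)-\kappa/n|\le C\eps$.
\end{lemma}

\begin{proof}
Interpolate $X$ multilinearly from a grid of mesh at most $\eps$. By Lemma~\ref{lem:compare}(a), this gives a continuous $\widetilde X$ with values in $[0,1]^N$ and $|\widetilde X-X|\le C\eps$. For $u\in Q$, let
\[
(p,\sigma)=\Psi(\Gamma^{-1}(\Phi(u))),\qquad g(u)=\widetilde X(p)-\sigma-\kappa/n .
\]
By Brouwer's theorem, some $u$ is the Euclidean projection of $u+g(u)$ onto $Q$. It suffices to show that $g(u)=0$. A coordinate of $g(u)$ can be negative only if $u$ is at the lower end of that coordinate's range, and positive only if it is at the upper end.

At a lower end, $\sigma_{sj}\le-2+2\eta$, so $g_{sj}>0$. If $u_{sh}=3$, then $\sigma_{sh}\ge2-2\eta$, so $g_{sh}<0$. Thus $g_{sh}=0$ for all $h\in H$. It remains to exclude that $u_{s0}=e^{1/\eta}$ and $g_{s0}>0$ for some $s$.

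Suppose this happens. Let $E$ be the set assigned to $s$ by $\nu_p$, and let $D=\{i:s\,R_i\,\nu_p(i)\}$. Since $\sigma_{s0}=0$, we have $|E|\ge q_s-C\eps n$. Let $B\subseteq D$ be given by Definition~\ref{def:room}. Put
\[
\omega_h=\min\{2,-\eta\log\beta_{sh}\},\qquad \omega(i)=\sum_{h\in\rho(i)}\omega_h .
\]
If $\omega_h>0$, then $\sigma_{sh}\le0$. So $|E_h|\le\min\{\kappa_{sh}+C\eps n,|D_h|\}\le|B_h|+C\eps n$. Therefore
\[
\sum_{i\in B\setminus E}(\omega(i)-1)+\sum_{i\in E\setminus B}(1-\omega(i))
=\sum_{h\in H}\omega_h(|B_h|-|E_h|)+|E|-|B|\ge(\gamma-C\eps)n .
\]

If $\omega(i)\le1-\eta$, then $\alpha_s\prod_{h\in\rho(i)}\beta_{sh}\ge e$, so $p_{s\rho(i)}\ge1-6\eta$. If $\omega(i)\ge1+\eta$, this product is less than $1$, so $p_{s\rho(i)}\le3\eta$. Members of $E$ reach their cutoffs and members of $D\setminus E$ do not. Hence an applicant with a score in $(3\eta,1-6\eta)$ contributes at most $\eta$ to the left side. There are at most $(18C_0\eta+2\eps)n$ other applicants, and each contributes at most $2|H|+1$. By \eqref{eq:eta}, we get $\gamma\le\gamma/2+C\eps$, which is false for small $\eps$.
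\end{proof}

\begin{lemma}\label{lem:round}
Let $z=(p,\sigma)\in\Omega$ be at distance at least $\delta$ from $\Omega_0$, and let $1/n\le\eps\le c\delta$. Let $\hat x\in\mathbb R^{S\times\T}$ satisfy
\[
\Bigl|\sum_{T\ni j}\hat x_{sT}-\sigma_{sj}-\kappa_{sj}/n\Bigr|\le\eps\qquad\text{for all }s,j.
\]
Then there is a single plan $\theta$ such that $\DA^\theta$ is stable in every $\eps$-regular market with $|x(p)-\hat x|\le\eps$.
\end{lemma}

\begin{proof}
We may assume that such a market exists. Write $z$ as in \eqref{eq:flag}. Since $z\notin\Omega_0$, we have $d=N$, so Lemma~\ref{lem:rank} applies. Moving the weight $t_N$ to $t_0$ produces a point of $\Omega_0$ within $Ct_N$ of $z$. Hence every nonzero form at $z$ is at least $\delta/C$ in absolute value. As $\delta$ is bounded, a small constant $c$ in the statement makes every error $C\eps$ below smaller than $\eta$, than $c_0\eta$, and than a third of each nonzero form.

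\medskip\noindent\textit{Step 1: the plan.} Use the sets $J_s$ and $Z_s$ of the pattern. A non-selective institution has one cell with $q_s$ positions, and $q_s>0$ because $\sigma_{s0}<0$. At a selective $s$, first round $n\sum_{T:T\cap J_s=K}\hat x_{sT}$ to an integer $y_{sK}$. Since $\sigma_{sj}=0$ on $\{0\}\cup J_s$, the equations
\begin{equation}\label{eq:plan}
\sum_Ky_{sK}=q_s,\qquad \sum_{K\ni h}y_{sK}=\kappa_{sh}\quad(h\in J_s)
\end{equation}
hold up to $C\eps n$. By ($*$), integer changes of size at most $C\eps n$ in the cells $\emptyset$ and $\up h\cap J_s$ make them exact. Loyal applicants with scores above $1-2\eta$ give $x_{sT}(p)\ge c_0\eta-\eps$, so all $y_{sK}$ remain positive.

\medskip\noindent\textit{Step 2: the cutoffs of DA are close to $p$.} Let $\mu$ be the outcome of $\DA^\theta$. Define $p'$ cell by cell. If a cell rejects nobody, put $p'=0$ on it. Otherwise the cell is full. Let $e^*$ be the score of its lowest-priority member.
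\begin{itemize}
\item If she has no type in $Z_s$, put $p'=0$ on the cell's type sets that meet $Z_s$, and $p'=e^*$ on the others.
\item If she has a type in $Z_s$, put $p'=e^*$ on those that meet $Z_s$, and $p'=1$ on the others.
\end{itemize}
DA is stable in the ordinary sense with respect to the cells, so $\mu=\nu_{p'}$.

Within a cell, $p$ vanishes on the sets that meet $Z_s$ and is constant on the others. So on each cell either $p'\le p$ or $p'\ge p$. Let $U$ be the union of the cells in which some cutoff falls. These cells belong to selective institutions. Under $p$ their enrollments are within $C\eps n$ of their capacities, and under $p'$ they do not exceed them. Thus $\sum_U(x(p')-x(p))\le C\eps$.

Let $U'$ be the union of the cells in which some cutoff rises. These cells are full under $p'$. Under $p$, no cell exceeds its capacity by more than $C\eps n$; for a non-selective institution this follows from $\sigma_{s0}<0$. Thus $\sum_{U'}(x(p)-x(p'))\le C\eps$. Applying Lemma~\ref{lem:compare}(b) in both directions, and then Lemma~\ref{lem:compare}(a), gives
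\begin{equation}\label{eq:close}
|p'-p|\le C\eps,\qquad |X(p')-\sigma-\kappa/n|\le C\eps .
\end{equation}

\medskip\noindent\textit{Step 3: feasibility.} The matching is individually rational. Fix $s$ and let $D=D_s(\mu)$. If $s$ is not selective, then \eqref{eq:close} and $\sigma_{s0}<0$ show that it has a vacancy. Hence $\mu(s)=D$, which is the only member of $\F_s(D)$.

Let $s$ be selective. Each of its cells includes an active set, on which $0<p'<1$ by \eqref{eq:close}. So every cell is full, and $p'=0$ on inactive sets. By \eqref{eq:plan}, $\mu(s)$ has $q_s$ members, of whom exactly $\kappa_{sh}$ have type $h$ for each $h\in J_s$. Every other type has $\sigma_{sh}\neq0$. If $\sigma_{sh}>0$, then $|\mu(s)_h|>\kappa_{sh}$ by \eqref{eq:close}. If $\sigma_{sh}<0$, then $|\mu(s)_h|<\kappa_{sh}$, but all of $D_h$ is admitted because its members have inactive type sets. Thus $\mu(s)\in\F_s(D)$. In the last case $|D_h|<\kappa_{sh}$. By Lemma~\ref{lem:rank}(c), every member of $\F_s(D)$ therefore includes all applicants in $D$ with inactive type sets.

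\medskip\noindent\textit{Step 4: no merit domination.} Suppose $B\in\F_s(D)$ merit-dominates $\mu(s)$. Counting members above each threshold shows that $B\setminus\mu(s)$ merit-dominates $\mu(s)\setminus B$. Pair these two nonempty sets in order of score. In each pair, the entrant $i$ and the leaver $j$ have active type sets, and
\[
p'_{s\rho(j)}\le e_{js}<e_{is}<p'_{s\rho(i)} .
\]
They thus lie in different cells. By Lemma~\ref{lem:rank}(a) and \eqref{eq:close}, $p_{s\rho(j)}<p_{s\rho(i)}$. Summing Lemma~\ref{lem:rank}(b) over the pairs gives
\[
\sum_{h\in J_s}\lambda_{sh}|B_h|<\sum_{h\in J_s}\lambda_{sh}|\mu(s)_h|=\sum_{h\in J_s}\lambda_{sh}\kappa_{sh}.
\]
But for $h\in J_s$ we have $|D_h|\ge\kappa_{sh}$, so feasibility requires $|B_h|\ge\kappa_{sh}$. This is a contradiction.
\end{proof}

\subsection*{Degenerate states rarely clear the market}

The function $\bar G$ could be nearly constant on a large part of $M$. The random perturbation prevents this on $\Omega$.

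\begin{lemma}\label{lem:ball}
Fix a flag $F_0\subset\dots\subset F_d$, weights $t_k\ge0$ that sum to one, $y\in\mathbb R^N$, and $\eps>0$. Then
\[
\Pr\Bigl[\,\bigl|\bar G\bigl(\textstyle\sum_kt_kw_{F_k}\bigr)-y\bigr|\le\eps\Bigr]\le C\prod_{k=1}^d\frac{\eps}{\max\{\eps,t_k\}} .
\]
\end{lemma}

\begin{proof}
\textit{Claim.} Let $F$ be a simplex, $z$ a state, and $t,\tau>0$. Suppose $z+tv$ has cutoffs in $[0,1]$ for all $v\in V_F$ with $|v|\le\eta_0$. Then
\[
\Pr\bigl[\,|\bar G(z+tv_F)-y|\le\tau\bigr]\le C\min\{1,\tau/t\}^{\dim F}.
\]

To prove the claim, assume $\tau\le t$. At each institution that is selective in the pattern of $F$, put $T$ and $T'$ in the same \emph{class} if $T\setminus Z_s$ and $T'\setminus Z_s$ have equal cutoffs in that pattern. Let $L$ be the total number of classes. A vector $v\in V_F$ has one free coordinate for each class, which is the common shift of the cutoffs of its active sets. It has one more for each nonzero $\sigma_{sj}$. Nothing else moves, and $v_F$ is uniform on a cube in these coordinates.

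Let $Y\in\mathbb R^L$ list the sums of $\bar x$ over the classes at $z+tv$. It depends only on the class coordinates. For two values $v,v'$ of these coordinates, the cutoffs in a class all move weakly in the same direction. So Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:bilip}
ct\,|v-v'|\le|Y(v)-Y(v')|\le Ct\,|v-v'| .
\end{equation}

For $(a,b)\in W_s$, the function $f(T)=a+\sum_{h\in T\cap J_s}b_h$ is constant on each class. Hence $\sum_Tf(T)\bar x_{sT}$ is a linear function of $Y$. It differs from $a\bar G_{s0}+\sum_{h\in J_s}b_h\bar G_{sh}$ by a constant, because the corresponding $\sigma_{sj}$ do not move. Fixed bases of the spaces $W_s$ thus give $l=\sum_s\dim W_s$ linearly independent functions of $Y$, each of which our event confines to an interval of length $C\tau$.

The range of $Y$ has diameter at most $Ct$. So the event confines $Y$ to a set of volume at most $Ct^{L-l}\tau^l$. By \eqref{eq:bilip}, it confines the class coordinates to a set of volume at most $C(\tau/t)^l$. Given those, it confines each of the other $\rk F-l$ coordinates to an interval of length $2\tau/t$. The probability is at most $C(\tau/t)^{\rk F}$, and the claim follows from Lemma~\ref{lem:rank}.

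\medskip
Now put $\tau_k=\max\{\eps,t_k,\dots,t_d\}$, $\tau_{d+1}=\eps$, and
\[
z_k=\sum_{j\le k}t_jw_{F_j}+\sum_{j>k}t_jm_{F_j}.
\]
We have $|z_d-z_k|\le C\tau_{k+1}$, and $\bar G$ is Lipschitz. So the event in the lemma implies each of the events $E_k=\{|\bar G(z_k)-y|\le C\tau_{k+1}\}$. The event $E_k$ is determined by $v_{F_0},\dots,v_{F_k}$, and $z_k=z_{k-1}+t_kv_{F_k}$. By the claim, its probability given $v_{F_0},\dots,v_{F_{k-1}}$ is at most $C(\tau_{k+1}/\tau_k)^k$. (This is trivial if $t_k=0$.) Multiplying over $k=1,\dots,d$ gives $C\eps^d/(\tau_1\cdots\tau_d)$, which implies the stated bound.
\end{proof}

\begin{lemma}\label{lem:atom}
If all cutoffs in $p$ are at most $1-2\eta$, then $nX(p)$ takes any given value with probability at most $Cn^{-N/2}$.
\end{lemma}

\begin{proof}
Consider $N+1$ kinds of applicants. The first kind finds nothing acceptable. The others are indexed by $s$ and $T\in\{\emptyset\}\cup\{\up h:h\in H\}$. They are loyal to $s$, have type set $T$, and score above $1-2\eta$ at $s$. Each kind has probability at least $c$. The first contributes zero to $nX(p)$, and by ($*$) the others contribute $N$ linearly independent vectors.

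Condition on the set of applicants who are of one of these kinds, and on the characteristics of everyone else. Except with probability $e^{-cn}$, this set has at least $cn$ members. Its numbers by kind are multinomial, and at most one vector of numbers produces the given value. By Stirling's formula, each atom of this multinomial distribution is at most $Cn^{-N/2}$.
\end{proof}

\begin{lemma}\label{lem:avoid}
Let $1/n\le\eps\le n^{-1/2}$. Over the draws of the market and of $\Psi$, the probability that the market is $\eps$-regular and some $z\in\Omega_0$ has $|G(z)-\kappa/n|\le\eps$ is at most $C\eps\sqrt n\,(\log n)^{3(N-1)/2}$.
\end{lemma}

\begin{proof}
Such a $z$ has the form \eqref{eq:flag} with $d\le N-1$. Round $t_1,\dots,t_d$ down to multiples of $\eps$, and add the remainder to $t_0$. By Lemma~\ref{lem:compare}(a), the resulting state $z'$ satisfies
\begin{equation}\label{eq:grid}
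|G(z')-\kappa/n|\le C\eps .
\end{equation}

Fix a flag and such rounded weights, and condition on $\Psi$. Let $\eps'$ be a sufficiently large constant times $\sqrt{(\log n)/n}$. If $|\bar G(z')-\kappa/n|>\eps'$, Hoeffding's inequality bounds the probability of \eqref{eq:grid} by $Cn^{-N}$. In any case, \eqref{eq:grid} leaves at most $C(\eps n)^N$ values for the integer vector $nX$, so Lemma~\ref{lem:atom} bounds its probability by $C(\eps\sqrt n)^N$. Averaging over $\Psi$ with Lemma~\ref{lem:ball}, the probability of \eqref{eq:grid} is at most
\[
C(\eps\sqrt n)^N\prod_{k=1}^d\frac{\eps'}{\max\{\eps',t_k\}}+Cn^{-N}.
\]

The sum of $\eps'/\max\{\eps',t\}$ over the multiples $t$ of $\eps$ in $[0,1]$ is at most $C(\eps'/\eps)\log n$. The number of flags is constant, and each has at most $Cn^{N-1}$ rounded weight vectors. The union bound is therefore at most
\[
C(\eps\sqrt n)^N\Bigl(\frac{\eps'\log n}{\eps}\Bigr)^{N-1}+\frac Cn\ \le\ C\eps\sqrt n\,(\log n)^{3(N-1)/2}.\qedhere
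\]
\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
Let $\eps=C_1(r+\log n)/n$. For a suitable $C_1\geq 2$, with probability at least $1-C/n$, the market and all markets obtained by changing at most $r$ preferences are $\eps$-regular. We may assume that $n$ is large and that $\eps\sqrt n$ is below any prescribed constant, since otherwise the bound is trivial.

Suppose regularity holds and the market has room $\gamma$. Lemma~\ref{lem:clear} gives $z=(p,\sigma)\in\Omega$ with $|G(z)-\kappa/n|\le C_2\eps$, where $C_2\ge1$. Choose $C_3$ so that Lemma~\ref{lem:round} applies with error $C_2\eps$ and $\delta=C_3\eps$.

If $z$ is at distance at least $\delta$ from $\Omega_0$, apply that lemma with $\hat x=x(p)$. Changing $r$ preferences changes $x(p)$ by at most $r/n$, so the resulting plan is $r$-robust. Otherwise, by Lemma~\ref{lem:compare}(a), some $z'\in\Omega_0$ has $|G(z')-\kappa/n|\le C_4\eps$. By Lemma~\ref{lem:avoid}, this has probability at most $C\eps\sqrt n(\log n)^{3(N-1)/2}$. The event in the proposition does not involve $\Psi$, so the bound holds over the draw of the market alone.
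\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Take $r=0$ in Proposition~\ref{prop:robust}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
The outcome is obtained from $\DA^\theta$ by unassigning some applicants, so it is an individually rational matching. Fix the variables $\chi_\theta$ and the reports of everyone except $i$. If the selected plan varies with her report, she is pivotal and unassigned under every report. Otherwise she faces $\DA^\theta$ for a fixed $\theta$. In neither case can she gain by misreporting.

Let $b=n^{1/4}$. There are at most $n^C$ plans. So for $r=C'b\log n$ with $C'$ large, all $\chi_\theta$ are at most $r$ with probability at least $1-1/n$. We may assume $r\le n$. By Proposition~\ref{prop:robust}, outside an event of probability $C(\log n)^{2N}n^{-1/4}$, a market with room $\gamma$ has a plan with $d_\theta(P)>r$. When both facts hold, the selected plan has $d_\theta(P)>0$, so $\DA^\theta$ is stable.

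It remains to bound the probability that someone is pivotal. For every real $a$,
\[
\Pr[\chi_\theta>a+2]\ge e^{-2/b}\Pr[\chi_\theta>a].
\]
Condition on the market and the other variables, and then sum over $\theta$. This shows that the selected plan leads all others by more than $2$ with probability at least $e^{-2/b}\ge1-2/b$. One report changes each $d_\theta$ by at most one, so in that event nobody is pivotal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Fix any realization of $\Psi$, and let $\mathcal E=\bar G(\Omega_0)$. This is a Lipschitz image of finitely many closed simplices of dimension less than $N$, so it is compact and null. Let $\eps>0$ be small in terms of $\zeta$. We may assume $n\ge1/\eps$.

Apply Hoeffding's inequality to a sufficiently fine finite grid of intervals and cutoffs, and use Lemma~\ref{lem:compare}(a) between grid points. Except with exponentially small probability, the market is $\eps$-regular and $|x(p)-\bar x(p)|\le\eps$ for all $p$. The same holds, with $\bar x$ still computed from $\pi$, if the sampling distribution is close enough to $\pi$ in total variation. Call such a market \emph{typical}.

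If no typical market has room $\gamma$, any plan will do. Otherwise Lemma~\ref{lem:clear} shows that some $z=(p,\sigma)\in\Omega$ has $|\bar G(z)-\kappa/n|\le C\eps$. This condition does not involve the sample, so we fix such a $z$ in advance. Since $\bar G$ is Lipschitz and $\kappa/n$ is at distance at least $\zeta$ from $\mathcal E$, the state $z$ is at distance at least $\zeta/C$ from $\Omega_0$. Lemma~\ref{lem:round} with $\hat x=\bar x(p)$ gives one plan for which $\DA^\theta$ is stable in every typical market.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
The proofs above obtain stability only from Lemma~\ref{lem:round}. It suffices to show that its matching has the additional property when $\eta$ is small in terms of $\eps_0$. At a non-selective institution there is nothing to prove.

Let $s$ be selective and $z=\Psi(\xi)$. For an applicant $i$ with an active type set, let $\ell(i)$ be the right side of \eqref{eq:additive} for $T=\rho(i)$, computed at $\Gamma(\xi)$. Her cutoff under $p'$ is within $3\eta$ of $\varphi(e^{\ell(i)})$. Suppose her score lies in $(4\eta,1-7\eta)$. By the choice of $\varphi$, we have $e_{is}\ge\ell(i)-3\eta$ if she reaches the cutoff, and $e_{is}\le\ell(i)+3\eta$ if she does not.

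Take $B\in\F_s(D_s(\mu))$, and pair $B\setminus\mu(s)$ with $\mu(s)\setminus B$ arbitrarily. By Step 3 of Lemma~\ref{lem:round}, all these applicants have active type sets. Each pair changes the counts of the types in $J_s$ by a vector in $\{-1,0,1\}^{J_s}$, and these vectors have a nonnegative sum. The multisets of such vectors with nonnegative sum are the integer points of a rational cone. By Gordan's lemma they form a finitely generated monoid. So the pairs split into groups, each with nonnegative sum and with at most $C_H$ pairs, where $C_H$ depends only on $|H|$.

Since $\lambda_{sh}\ge0$, in each group the sum of $\ell$ over entrants is at most the sum over leavers. A group whose scores all lie in $(4\eta,1-7\eta)$ therefore raises the total score by at most $6\eta$ per pair. There are at most $(22C_0\eta+2\eps)n$ other groups, and each raises it by at most $C_H$. As $\eps\le\eta$, the total gain is at most $\bigl(6+(22C_0+2)C_H\bigr)\eta n$. This is at most $\eps_0n$ for small $\eta$.
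\end{proof}

\end{document}
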